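# Goldstein Stationarity at the Subgradient Error Level Takes $\Theta(n^{3/4})$ Randomized Oracle Calls When Function Values Are Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact limited memory bundle method of Lampainen, Joki, Karmitsa and Mäkelä has an asymptotic guarantee of stationarity up to the subgradient error bound $\bar r$. We determine how well any method can do in $\mathbb R^n$ with far fewer than $n$ oracle calls. We consider $L$-Lipschitz, $\rho$-weakly convex functions with initial gap at most $\Delta$ and exact function values, and we measure stationarity by the Goldstein $\delta$-subdifferential. Let $\bar r\le L/2$, $\Delta\ge8\delta L$ and $\rho\ge L/\delta$. For budgets $T\ge(\Delta/(\delta L))^4$ with $T\log T\le cn$, the smallest squared stationarity radius that a randomized method can guarantee is
$$\bar r^2+\Theta\Big(\frac{\Delta L^2}{\delta T}\Big)^{2/3}-\Theta\Big(\frac{\delta\bar r^2T}{\Delta n}\Big)^{2}.$$
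Hence, for fixed parameters with $\bar r>0$ and large $n$, reaching the radius $\bar r$ takes $\Theta(n^{3/4})$ calls. Deterministic methods need $\Omega(n)$. The lower bound places no restriction on memory or on the choice of trial points. It is matched by a method that stores a constant number of vectors and has no line search.

**AMS classification:** 90C26, 90C60, 90C06, 49J52

## 1. Introduction

In large-scale nonsmooth optimization, the number of affordable function evaluations can be much smaller than the number of variables. A single finite-difference gradient is then too expensive, and a solver must rely on the subgradients supplied to it. The limited memory bundle method [2] was designed for such problems.

The supplied subgradients are often inexact. Convergence under bounded errors has been studied for subgradient methods [3, 4], proximal bundle methods [5] and gradient sampling [6]. Lampainen, Joki, Karmitsa and Mäkelä [1] treat the large-scale case with their method InexactLMBM. They assume that the level set, the errors and the convexification parameters are bounded, and conclude that every accumulation point $\bar x$ satisfies
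$$0\in\partial f(\bar x)+B_{\bar r},\tag{1}$$
where $\bar r$ bounds the subgradient errors. No rate is given. One of their test settings has exact function values and inexact subgradients. There the radius $\bar r$ is not an absolute limit, because function values carry information about the errors. This raises two questions: how fast can the radius $\bar r$ be approached, and when can it be passed?

Finite-time guarantees are usually stated for the Goldstein $\delta$-subdifferential [7], which, like an aggregate subgradient, combines subgradients from nearby points. With exact gradients, randomized methods reach radius $\varepsilon$ in $O(\delta^{-1}\varepsilon^{-3})$ calls [8–10]. Kornowski [11] proved a matching lower bound for zero-respecting methods, and Li and Pan [12] studied the corresponding question for weakly convex optimization. Deterministic methods have no dimension-free guarantee for general Lipschitz functions [13]. With function values alone, $O(n\delta^{-1}\varepsilon^{-3})$ calls suffice [14]. Bounds above the error level are known for smooth problems with biased stochastic gradients [15, 16]. At the radius $\bar r$ itself, these results give only an upper bound of order $n$, obtained by discarding the subgradients.

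In this paper, we answer both questions up to absolute constants. We minimize $f:\mathbb R^n\to\mathbb R$ under the following conditions:

- $f$ is $L$-Lipschitz and $\rho$-weakly convex, with $\rho\ge L/\delta$;
- the level sets are bounded and $f(0)-\inf f\le\Delta$, with $\Delta\ge8\delta L$; and
- function values are exact and subgradient errors are at most $\bar r\le L/2$.

Weak convexity is natural here, since it bounds the convexification parameters of [1] when the data are exact. Let $R_*(T)$ be the infimum of the Goldstein radii that a method can guarantee with probability at least $1/2$ after $T$ calls, and put
$$a_T=\Big(\frac{\Delta L^2}{\delta T}\Big)^{1/3},\qquad b_T=\frac{\delta\bar r^2T}{\Delta n}.\tag{2}$$
We prove that there are absolute constants $c,C>0$ with
$$\bar r^2+c\,a_T^2-C\,b_T^2\;\le\;R_*(T)^2\;\le\;\bar r^2+C\,a_T^2-c\,b_T^2\tag{3}$$
whenever $T\ge(\Delta/(\delta L))^4$ and $T\ln T\le cn$. For fixed parameters with $\bar r>0$ and large $n$, the radius $\bar r$ is therefore reached, and passed, at a budget of order
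$$T_0=\frac{\Delta}{\delta\bar r}\sqrt{\frac L{\bar r}}\;n^{3/4}.\tag{4}$$

Both randomization and aggregation are needed for this. Deterministic methods, including InexactLMBM, need $\Omega(n)$ calls to reach the radius $\bar r$. Every method needs $\Omega(n/\log n)$ calls to come within distance $\delta$ of a point satisfying (1). All the lower bounds remain valid if errors in function values are also allowed.

The lower bound in (3) requires an exact-data instance that is hard for all randomized methods in dimension only $O(T\log T)$. For $\bar r=0$, it extends the bound of [11] from zero-respecting to arbitrary methods, for an oracle that returns one subgradient. The construction draws on the max-type functions of [17], the block structure of [11], random rotations [18, 19] and the idea of a wall function [20]. The method for the upper bound samples along segments as in [8, 9]. Its correction of a surrogate gradient by a random directional derivative follows an idea found in [21, 22]. The main new step in its analysis is that the remaining bias and the optimization error add in squares.

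Section 2 describes the method, and Section 3 proves the upper bound. Section 4 contains the lower bounds, and Section 5 concludes.

## 2. Randomized Aggregation Method

The method keeps a basic point $x$ and a unit direction $d$. A serious step moves $x$, and a null step turns $d$.

**Notations and preliminaries.** We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin, $t_+=\max\{t,0\}$, and $\partial f$ for the Clarke subdifferential. The Goldstein subdifferential and our stationarity measure are
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y),\qquad \sigma(x)=\operatorname{dist}(0,\partial_\delta f(x)).$$
The set $\partial_\delta f(x)$ is compact and convex. If $\sigma(x)>\bar r$, then no point within distance $\delta$ of $x$ satisfies (1).

In this section $f$ is $L$-Lipschitz and *$\rho$-weakly convex*, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex. Thus $\partial f(y)=\{\nabla f(y)\}$ at every point of differentiability. An *oracle call* at $y$ returns $f(y)$ and a vector
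$$\xi\in\partial f(y)+B_{\bar r}.$$
The vector $\xi$ may depend measurably on the entire past.

**Parameters.** The method has a mixing weight $\alpha\in[0,1]$ and a tolerance $\theta>0$. Put
$$r=(1-\alpha)\bar r,\qquad R=\sqrt{r^2+\theta^2},\qquad G^2=L^2+\alpha^2n\bar r^2.$$
Here $R$ is the target radius. We require
$$\alpha\bar r\le\theta\quad\text{and}\quad R\le L,\tag{5}$$
and we set
$$\gamma=\frac{\theta}{336\,G^2},\qquad \mu=\frac{\delta\theta}{64L},\qquad h=\frac{\theta^2}{32nL(\rho+nL/\mu)}.$$

**Serious and null steps.** Each iteration evaluates $f$ at $x\pm\frac\delta2d$. If one of these values is at most $f(x)-\delta\theta/32$, a *serious step* moves $x$ to the corresponding point.

Otherwise we take a *null step*. The slopes
$$s^+=\tfrac2\delta\big(f(x+\tfrac\delta2d)-f(x)\big),\qquad s^-=\tfrac2\delta\big(f(x)-f(x-\tfrac\delta2d)\big)$$
then satisfy $s^+>-\theta/16$ and $s^-<\theta/16$. Either one of them lies in $[-\theta/16,\theta/16]$, or they have opposite signs. In both cases we can choose $p\in[0,1]$ with
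$$|ps^++(1-p)s^-|\le\theta/16.\tag{6}$$
Draw $t$ uniformly from $[0,\delta/2]$ with probability $p$, and uniformly from $[-\delta/2,0]$ otherwise. Draw $z$ uniformly from $B_1$, and define the auxiliary point
$$y=x+td+\mu z.\tag{7}$$
In Lemmas 1–3, expectations are conditional on all earlier iterations.

**Lemma 1.** *In a null step, $\|y-x\|\le\delta$, the function $f$ is almost surely differentiable at $y$, and $|\mathbb E\langle\nabla f(y),d\rangle|\le\theta/8$.*

*Proof.* The first claim follows from $\mu\le\delta/64$, and the second from Rademacher's theorem. The average $f_\mu=\mathbb E f(\cdot+\mu z)$ satisfies $|f_\mu-f|\le L\mu$ and $\nabla f_\mu=\mathbb E\nabla f(\cdot+\mu z)$. Integration over $t$ shows that $\mathbb E\langle\nabla f(y),d\rangle$ equals $ps^++(1-p)s^-$ with the slopes computed from $f_\mu$. Replacing $f$ by $f_\mu$ changes each slope by at most $4L\mu/\delta=\theta/16$. Now apply (6). ∎

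**Modified subgradient.** After receiving $\xi$ at $y$, draw $v$ uniformly from the unit sphere and set
$$\xi^{mod}=\xi+\alpha n\Big(\frac{f(y+hv)-f(y)}h-\langle\xi,v\rangle\Big)v.\tag{8}$$
This exchanges a fraction $\alpha$ of the error for variance.

**Lemma 2.** *Almost surely $\xi^{mod}=g+\zeta+\omega$, where:*

1. *$g$ is determined before $v$ is drawn, and $\|g-\nabla f(y)\|\le r$;*
2. *$\mathbb E_v\zeta=0$, $\mathbb E_v\|\zeta\|^2\le\alpha^2n\bar r^2$, and $\mathbb E_v\langle\zeta,w\rangle^2\le3\theta^2$ for every $w\in B_1$;*
3. *$\mathbb E\|\omega\|\le\theta^2/(16L)$.*

*Proof.* Let $e=\nabla f(y)-\xi$ and $D(y)=(f(y+hv)-f(y))/h$. Define
$$g=\xi+\alpha e,\qquad\zeta=\alpha\big(n\langle e,v\rangle v-e\big),\qquad\omega=\alpha n\big(D(y)-\langle\nabla f(y),v\rangle\big)v.$$
Since $\|e\|\le\bar r$, item 1 holds. Item 2 follows from (5), the identity $\mathbb E_v vv^\top=I/n$, and
$$n^2\,\mathbb E_v\langle e,v\rangle^2\langle w,v\rangle^2=\tfrac n{n+2}\big(\|e\|^2\|w\|^2+2\langle e,w\rangle^2\big)\le3\bar r^2.$$

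Weak convexity gives
$$D(y-hv)-\tfrac{\rho h}2\le\langle\nabla f(y),v\rangle\le D(y)+\tfrac{\rho h}2,$$
and hence
$$|D(y)-\langle\nabla f(y),v\rangle|\le D(y)-D(y-hv)+2\rho h.$$
Given $t$ and $v$, the point $y$ is uniform on a ball of radius $\mu\ge h$. The laws of $y$ and $y-hv$ are therefore within total variation distance $1-(1-h/\mu)^n\le nh/\mu$. As $|D|\le L$, we obtain
$$\mathbb E\|\omega\|\le2nh(\rho+nL/\mu)=\frac{\theta^2}{16L}.\qquad∎$$

**Aggregation.** We remove the component of $\xi^{mod}$ along $d$ and use the rest to turn the direction:
$$d^{new}=\frac{d+\gamma\Pi\xi^{mod}}{\|d+\gamma\Pi\xi^{mod}\|},\qquad\Pi=I-dd^\top.\tag{9}$$
The denominator is at least one. Like the tilting in [1, 5], the projection $\Pi$ changes the subgradient only along the trial direction.

**Algorithm.** The complete method is as follows.

> **Algorithm 1.**
>
> **Data:** $\alpha$ and $\theta$ satisfying (5).
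>
> **Step 0** (*Initialization*). Set $x_1=0$, evaluate $f(x_1)$, choose a unit vector $d_1$, and set $k=1$.
>
> **Step 1** (*Trial points*). Evaluate $f(x_k\pm\frac\delta2d_k)$.
>
> **Step 2** (*Serious step*). If the smaller value is at most $f(x_k)-\delta\theta/32$, let $x_{k+1}$ be a trial point attaining it. Set $d_{k+1}=d_k$, increase $k$, and go to Step 1.
>
> **Step 3** (*Null step*). Set $x_{k+1}=x_k$. Compute $y$ by (7) and $\xi^{mod}$ by (8).
>
> **Step 4** (*Aggregation*). Compute $d_{k+1}$ by (9), increase $k$, and go to Step 1.

An iteration uses at most four oracle calls and $O(n)$ memory and arithmetic.

## 3. Convergence Analysis

The following assumptions define the problem class for the rest of the paper.

**Assumption 1.** The function $f$ is $L$-Lipschitz and $\rho$-weakly convex, where $\rho\ge L/\delta$.

**Assumption 2.** The level sets of $f$ are bounded, and $f(0)-\inf f\le\Delta$, where $\Delta\ge8\delta L$.

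**Assumption 3.** Function values are exact, and subgradient errors are at most $\bar r\le L/2$.

We first show that null steps turn $d$ towards a separating vector whenever the target radius has not been reached. As in perceptron arguments, we follow the cosine of the angle between the two vectors. Its drift grows quadratically with the cosine, which leads to an arctangent potential.

**Lemma 3.** *Suppose that $\sigma(x)>R$. Let $u$ be a unit vector whose inner product with every element of $\partial_\delta f(x)$ is at least $R$, and put*
$$\Phi(d)=\arctan\big(R\langle d,u\rangle/\theta\big).$$
*Then every null step at $x$ satisfies $\mathbb E\Phi(d^{new})\ge\Phi(d)+\gamma\theta/16$.*

*Proof.* Such a $u$ is obtained by normalizing the shortest element of $\partial_\delta f(x)$.

Let $d'$ be the result of (9) with $g+\zeta$ in place of $\xi^{mod}$. Normalization is nonexpansive on vectors of length at least one, so Lemma 2 gives
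$$\mathbb E|\Phi(d^{new})-\Phi(d')|\le(R/\theta)\,\gamma\,\mathbb E\|\omega\|\le\gamma\theta/16.\tag{10}$$

Write
$$c=\langle d,u\rangle,\quad s=Rc/\theta,\quad q=\sqrt{1+s^2},\quad w=u-cd,\quad Z=\langle\nabla f(y),d\rangle.$$
Then $\Phi(d')=\arctan(A/\lambda)$, where
$$A=s+\frac{\gamma R}\theta\langle g+\zeta,w\rangle,\qquad\lambda=\sqrt{1+\gamma^2\|\Pi(g+\zeta)\|^2}.$$
The derivative of $\arctan(A/\lambda)$ with respect to $\ln\lambda$ is at least $-1/2$. Also $\mathbb E\|g+\zeta\|^2\le4G^2$. Therefore
$$\mathbb E\Phi(d')\ge\mathbb E\arctan A-\gamma^2G^2.\tag{11}$$

Since $\nabla f(y)\in\partial_\delta f(x)$ and $\|w\|=\sqrt{1-c^2}$, we have
$$\langle g,w\rangle+cZ\ge R-r\sqrt{1-c^2}\ge\frac{\theta^2+r^2c^2}{2R}\ge\frac{\theta^2+R^2c^2}{4R}=\frac{\theta^2q^2}{4R}.$$
Thus
$$A\ge s+X+\frac{\gamma R}\theta\langle\zeta,w\rangle,\qquad\text{where }X=\frac{\gamma\theta q^2}4-\gamma sZ.$$
The variable $X$ is determined before $v$ is drawn. Using monotonicity, the bound $|\arctan''|\le1$ and Lemma 2, we get
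$$\mathbb E\arctan A\ge\mathbb E\arctan(s+X)-\tfrac32\gamma^2L^2.\tag{12}$$

We have $\theta q\le\sqrt2L$ and $|Z|\le L$, so $|X|\le\frac32\gamma Lq\le q/2$. Every $s'$ between $s$ and $s+X$ then satisfies $\sqrt{1+s'^2}\ge q/2$, and hence $|\arctan''s'|\le16/q^3$. Taylor's formula gives
$$\arctan(s+X)\ge\arctan s+\frac{\gamma\theta}4-\frac{\gamma sZ}{q^2}-18\gamma^2L^2.$$
By Lemma 1 and $|s|/q^2\le1/2$, the term containing $Z$ has expectation at least $-\gamma\theta/16$. Together with (10)–(12), this yields
$$\mathbb E\Phi(d^{new})-\Phi(d)\ge\frac{\gamma\theta}4-\frac{\gamma\theta}8-21\gamma^2G^2=\frac{\gamma\theta}{16}.\qquad∎$$

**Theorem 1.** *Under Assumptions 1–3, the expected total number of iterations of Algorithm 1 with $\sigma(x_k)>R$ is at most*
$$6\cdot10^5\,\frac{\Delta G^2}{\delta\theta^3}.$$

*Proof.* Every serious step decreases $f$ by at least $\delta\theta/32$. Hence there are at most $1+32\Delta/(\delta\theta)\le33\Delta/(\delta\theta)$ basic points.

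Condition on the arrival at a basic point $x$ with $\sigma(x)>R$. The type of each subsequent iteration is determined before its random variables are drawn. We sum the inequality of Lemma 3 over the null steps at $x$, first up to a finite horizon and then in the limit. The range of $\Phi$ has length less than $\pi$, so the expected number of these null steps is at most $16\pi/(\gamma\theta)=5376\pi G^2/\theta^2$.

Including the serious step, the expected number of iterations at $x$ is at most $17000\,G^2/\theta^2$. Multiplying by the bound on the number of basic points proves the claim. ∎

**Theorem 2.** *Let Assumptions 1–3 hold and let $20\le T\le n$. There is a method that makes at most $T$ calls and, with probability at least $3/4$, returns a point $\hat x$ with*
$$\sigma(\hat x)^2\le\bar r^2+(300\,a_T)^2-(10^{-8}b_T)^2.$$

*Proof.* Put $\epsilon=10^{-8}$ and choose
$$\theta=\max\{300a_T,\ \epsilon b_T\},\qquad\alpha=2\epsilon^2b_T^2/\bar r^2,$$
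with $\alpha=0$ if $\bar r=0$. Since $b_T\le\bar r$, we have $\alpha\le1$ and $\alpha\bar r\le\theta$. Moreover,
$$R^2\le(1-\alpha)\bar r^2+\theta^2\le\bar r^2+(300a_T)^2-\epsilon^2b_T^2.$$
If $R>L$, any point can be returned.

Otherwise (5) holds. Let $N=\lfloor(T-1)/4\rfloor\ge T/5$, draw $k$ uniformly from $\{1,\dots,N\}$, and run Algorithm 1 to obtain $\hat x=x_k$. By Theorem 1 and (2),
$$\mathbb P(\sigma(\hat x)>R)\le3\cdot10^6\,\frac{\Delta(L^2+\alpha^2n\bar r^2)}{\delta\theta^3T}\le3\cdot10^6\,(300^{-3}+4\epsilon)<\frac14.\qquad∎$$

## 4. Lower Bounds

A *method with budget $T$* consists of a random seed and Borel maps, defined for all possible oracle answers, that produce trial points $y_1,\dots,y_T$ and an output $y_{T+1}$. It may know all parameters of the problem class.

The hard function is a sum of two functions on orthogonal subspaces. The first has exact subgradients and accounts for the term $a_T^2$ in (3). The subgradients of the second are cancelled by the errors, and it accounts for $\bar r^2-Cb_T^2$. We construct both for $\delta=1$ and rescale at the end.

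**The chain.** Fix integers $1\le P\le K$, and let $M=P(K+1)\le m$. The first $M$ coordinates of $x\in\mathbb R^m$ are the *chain coordinates*. We name them $z_{jk}$ and $w_j$, where $1\le j\le P$ and $1\le k\le K$.

Define $\kappa$ by $\kappa(0)=0$ and $\kappa'(t)=\min\{(t-1)_+,1\}$, and let $\phi(t)=t-\kappa(t-3)$. Both functions have 1-Lipschitz derivatives with values in $[0,1]$. Furthermore,
$$\kappa(t)=0\ \ (t\le1),\qquad\kappa'(t)=1\ \ (t\ge2),\qquad\phi(t)=t\ \ (t\le4),\qquad\phi\le\tfrac92.$$
For $1\le j\le P+1$, put
$$Q_j(x)=4j+\sum_{i<j}\phi(w_i)+\sum_{j\le i\le P}\kappa(w_i).$$
The *chain pieces* are
$$F_{jk}=-\sqrt K\,z_{jk}-Q_j\qquad\text{and}\qquad F_*=-Q_{P+1}.$$
Each is nonincreasing in the chain coordinates, independent of the other coordinates, and negative at the origin. Each has a 1-Lipschitz gradient of norm at most $\sqrt{K+P}\le2\sqrt K$. Also $F_*\ge-13P$.

**The wall.** We need one more piece to keep distant trial points from revealing the chain. It must hardly resist an increase in the chain coordinates, since such resistance could create stationary points.

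Let $\tau=1/(50\sqrt M)$ and define
$$E(x,t)=1+\|x\|^2-t^2-\sum_{i\le M}\Big(2(x_i-\tau t)_+^2-(x_i-2\tau t)_+^2\Big).\tag{13}$$
Let $x^\circ$ be obtained from $x$ by replacing its positive chain coordinates by zero. The map $x\mapsto x^\circ$ is nonexpansive.

**Lemma 4.** *For every $x$, the equation $E(x,t)=0$ has exactly one positive solution $W=W(x)$, and $W\ge1$. The function $W$ is continuously differentiable, $1.03$-Lipschitz and $10$-weakly convex. Moreover,*
$$0.999\,W^2-1\le\|x^\circ\|^2\le W^2,\tag{14}$$
*and $\nabla W=V/N$ for a vector $V$ and a number $N$ with*
$$\|V-x^\circ\|\le W/50,\qquad0.999\,W\le N\le W.\tag{15}$$

*Proof.* Let $t>0$. The total contribution of a chain coordinate to (13) is
$$x_i^2-2(x_i-\tau t)_+^2+(x_i-2\tau t)_+^2.$$
For $x_i\le0$ this equals $x_i^2$. For $x_i>0$ it lies in $[0,2\tau^2t^2]$, and half its derivative in $x_i$ lies in $[0,\tau t]$. Its derivative in $t$ always lies in $[0,4\tau^2t]$.

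Put $V=\frac12\nabla_xE$ and $N=-\frac12\partial_tE$. Since $2M\tau^2<0.001$, we obtain
$$0\le E-(1+\|x^\circ\|^2-t^2)\le0.001\,t^2,\qquad\|V-x^\circ\|\le t/50,\qquad0.999\,t\le N\le t.$$
Thus $E(x,\cdot)$ decreases strictly to $-\infty$ on $(0,\infty)$, and $E(x,1)\ge0$. This gives the unique root and (14). The implicit function theorem gives (15), and so $\|\nabla W\|\le1.02/0.999\le1.03$.

The linear maps $(x,t)\mapsto(x_i-l\tau t)_{i\le M}$, $l=1,2$, have squared norms at most $1.002$. Hence $\nabla E$ is Lipschitz with constant at most $2+6\cdot1.002<9$. With $s=W(y)-W(x)$, expansion at $(x,W(x))$ gives
$$0=E(y,W(y))\ge2\langle V,y-x\rangle-2Ns-\tfrac92\big(\|y-x\|^2+s^2\big).$$
Using $N\ge0.999$ and $|s|\le1.03\|y-x\|$, we conclude that
$$W(y)\ge W(x)+\langle\nabla W(x),y-x\rangle-5\|y-x\|^2.\qquad∎$$

Define the *wall piece* $F_0=3\sqrt K(W-10)-13P$, and let
$$F=\max\Big\{F_0,\ F_*,\ \max_{j,k}F_{jk}\Big\}.$$
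Then
$$F\text{ is }4\sqrt K\text{-Lipschitz and }30\sqrt K\text{-weakly convex, and }F(0)-\inf F\le13P.\tag{16}$$
Its subdifferential is the convex hull of the gradients of the active pieces.

Two observations locate the active pieces. Since $F_*\ge-13P$,
$$F_0\text{ is active at }x\quad\Longrightarrow\quad W(x)\ge10.\tag{17}$$
By monotonicity, every chain piece is at most its value at $x^\circ$, and therefore at most $2\sqrt K\,W(x)$. Since $30\sqrt K+13P\le43\sqrt M<1/\tau$,
$$\tau W(x)>K^{-1/2}\quad\Longrightarrow\quad F_0\text{ is the only active piece at }x.\tag{18}$$

**Lemma 5.** *If $w_P\le\tau W(x)$, then $\operatorname{dist}(0,\partial_1F(x))\ge1/6$.*

*Proof.* We construct $u=u_1+u_2$ with $\|u\|\le6$ such that every piece active at a point of $x+B_1$ has derivative at most $-1$ along $u$ at that point. This proves the claim.

If no chain piece is active in $x+B_1$, let $u_1=0$. Otherwise (18) and Lemma 4 give $w_P\le\tau W(x)\le3$. Let $i$ be the first index with $w_i\le3$. Let $u_1$ have entry $1$ at $w_i$, entry $1$ at $w_{i-1}$ if $i>1$, entries $K^{-1/2}$ at $z_{i1},\dots,z_{iK}$, and zeros elsewhere. Then $\|u_1\|\le\sqrt3$.

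Throughout $x+B_1$, each chain piece has a term with derivative $-1$ along $u_1$:

- for $F_*$ and for $F_{jk}$ with $j>i$, the term $-\phi(w_i)$;
- for $F_{jk}$ with $j<i$, the term $-\kappa(w_{i-1})$;
- for $F_{ik}$, the term $-\sqrt Kz_{ik}$.

All other terms have nonpositive derivatives along $u_1$.

If $F_0$ is nowhere active in $x+B_1$, let $u_2=0$. Otherwise, let $y$ be any point of this ball at which $F_0$ is active, and write $W,V,N$ for the quantities at $y$. By (17) and (14), $W\ge10$ and $\|y^\circ\|\ge0.99W$. Hence $x^\circ\ne0$, and we put
$$\nu=x^\circ/\|x^\circ\|,\qquad u_2=-4\nu.$$
These vectors do not depend on $y$. The chain coordinates of $u_2$ are nonnegative, so adding $u_2$ preserves the estimates for the chain pieces.

Finally, $\|x^\circ-y^\circ\|\le1$ and (15) give
$$\langle V,\nu\rangle\ge\|y^\circ\|-2-W/50\ge\tfrac34W.$$
Therefore $\langle V,u\rangle\le1.02\sqrt3\,W-3W\le-W$. As $0<N\le W$, we get $\langle\nabla F_0(y),u\rangle\le-3\sqrt K\le-1$. ∎

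**Random rotation.** Let $U$ be a Haar-distributed orthogonal $m\times m$ matrix, and let $F_U(y)=F(U^\top y)$. Fix an ordering of the pieces. The oracle for $F_U$ returns the exact value and the gradient of the first active piece. We say that this piece is *selected*.

We use the following cap estimate [23, Lemma 2.2]. If $v$ is uniform on the unit sphere of $\mathbb R^l$ and $0\le\tau<1$, then for every $y\in\mathbb R^l$,
$$\mathbb P\big(|\langle v,y\rangle|>\tau\|y\|\big)\le2e^{-l\tau^2/2}.\tag{19}$$

**Lemma 6.** *Let $T<PK$ and $m\ge10^4M\ln(20M^3)$. For every deterministic method with budget $T$, with probability at least $9/10$,*
$$\operatorname{dist}(0,\partial_1F_U(y_t))\ge1/6\qquad\text{for all }t\le T+1.$$

*Proof.* For each pair $(p,k)$ we build a reduced oracle that imitates the true one until $F_{pk}$ is selected.

Let $J$ be the set of indices of the coordinates $z_{pk}$, all $z_{jl}$ with $j>p$, and all $w_i$ with $i\ge p$. Call the other chain coordinates *retained*. Define $F^{pk}$ by making three changes in $F$:

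- delete $F_{pk}$, $F_*$ and all $F_{jl}$ with $j>p$;
- delete the terms $\kappa(w_i)$, $i\ge p$, from the remaining chain pieces;
- replace $W$ by the root $W^J$ obtained when the indices in $J$ are omitted from the sum in (13).

The proof of Lemma 4 also applies to $W^J$. The pieces of $F^{pk}$ depend only on $\|x\|$ and the retained coordinates. Hence the oracle for $F^{pk}(U^\top\cdot)$, with the inherited ordering, depends only on the retained columns of $U$.

Let $x_\perp$ be the vector of all coordinates of $x$ that are not retained. Call $x$ *quiet* for $(p,k)$ if
$$|x_i|\le\tau\|x_\perp\|\qquad\text{for all }i\in J.$$
We claim that at a quiet point $w_P\le\tau W(x)$, and that the two oracles agree there unless the true one selects $F_{pk}$.

The contributions of the retained coordinates to (13) are nonnegative, so $W^J(x)\ge\|x_\perp\|$. The omitted summands and their derivatives therefore vanish at $(x,W^J(x))$. It follows that $W(x)=W^J(x)$, that $\nabla W(x)=\nabla W^J(x)$, and that $|x_i|\le\tau W(x)$ for $i\in J$. In particular, $w_P\le\tau W(x)$.

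If $\tau W(x)>K^{-1/2}$, only the wall is active in either function, because the proof of (18) also covers the reduced pieces. Otherwise $|x_i|\le K^{-1/2}\le1$ for $i\in J$. The deleted terms $\kappa(w_i)$ then vanish together with their derivatives. For $j>p$,
$$Q_j-Q_p=4(j-p)+\sum_{p\le i<j}w_i\ge3.$$
Thus $F_*$ and all $F_{jl}$ with $j>p$ are at most $-Q_p-2$, whereas $F_{pk}\ge-Q_p-1$. A selected piece other than $F_{pk}$ is therefore also the first active piece of $F^{pk}$. This proves the claim.

Now run the method against the reduced oracle for $(p,k)$, and condition on the retained columns. All $T+1$ points of this run are then fixed. Each column indexed by $J$ is uniform on the unit sphere of the orthogonal complement of the retained columns, which has dimension at least $m/2$.

There are at most $M$ pairs $(p,k)$, at most $M$ points in each run, and at most $M$ indices in each $J$. By (19), every point of every reduced run is quiet for its pair, in the coordinates $x=U^\top y$, except with probability at most
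$$2M^3e^{-m\tau^2/4}=2M^3e^{-m/(10^4M)}\le1/10.$$

Suppose that all these points are quiet. Since $T<PK$, some piece $F_{pk}$ is never selected in the true run. By the claim and induction on $t$, the true run coincides with the reduced run for this pair. All its points thus satisfy the hypothesis of Lemma 5. ∎

**The hidden ball.** The second function is, up to a constant, the distance to a large ball with an unknown center. For $A>2$, $0<\beta\le1/2$ and a unit vector $e\in\mathbb R^l$, put
$$\Lambda=\frac A{2\beta},\qquad H_e(y)=\max\{\|y-\Lambda e\|,\ \Lambda-A\}.$$
This function is convex and 1-Lipschitz, and $H_e(0)-\inf H_e=A$.

**Lemma 7.** *Let $e$ be uniform on the unit sphere and let $T+1\le\beta l/5$. Consider a deterministic method with budget $T$ that receives only values of $H_e$. With probability at least $4/5$, for every $t\le T+1$, the function $H_e$ has a gradient of norm one throughout $y_t+B_1$, and*
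$$\operatorname{dist}(0,\partial_1H_e(y_t))^2\ge1-(4\beta/A)^2.$$

*Proof.* Choose orthonormal vectors $q_1,q_2,\dots$ along the run so that $y_t\in\operatorname{span}\{q_1,\dots,q_t\}$. The value $H_e(y)$ is determined by $y$ and $\langle e,y\rangle$. We may therefore take $q_t$ to be a function of the numbers $\langle e,q_i\rangle$, $i<t$.

Conditionally on these numbers, the remaining component of $e$ is rotationally invariant in $\{q_1,\dots,q_{t-1}\}^\perp$. With $S_t=\sum_{i\le t}\langle e,q_i\rangle^2$, this gives
$$\mathbb ES_t=\mathbb ES_{t-1}+\frac{1-\mathbb ES_{t-1}}{l-t+1},$$
and so $\mathbb ES_t=t/l$. By Markov's inequality, $S_{T+1}\le\beta$ with probability at least $4/5$. On this event, for all $t\le T+1$,
$$\|y_t-\Lambda e\|\ge\Lambda\sqrt{1-\beta}\ge\Lambda-A/2\ge\Lambda/2.$$

As $A>2$, only the first term of $H_e$ is active on $y_t+B_1$. Its gradients there are unit vectors that make an acute angle with $y_t-\Lambda e$. The sine of this angle is at most $2/\Lambda=4\beta/A$. Hence every convex combination of these gradients has norm at least $\sqrt{1-(4\beta/A)^2}$. ∎

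**Randomized methods.** We now combine the two functions.

**Theorem 3.** *Let $\bar r\le L/2$, $\Delta\ge8\delta L$ and $\rho\ge L/\delta$, and suppose that*
$$T\ge\Big(\frac\Delta{\delta L}\Big)^4,\qquad n\ge2\cdot10^5\,T\ln T.\tag{20}$$
*For every method with budget $T$, there are a function and an oracle satisfying Assumptions 1–3 such that, with probability at least $3/5$, the following hold for all $t\le T+1$:*
$$\sigma(y_t)^2>\bar r^2+(a_T/200)^2-(160\,b_T)^2,\tag{21}$$
$$\operatorname{dist}(0,\partial f(y))^2>\bar r^2+(a_T/200)^2\qquad\text{whenever }\|y-y_t\|\le\delta.\tag{22}$$
*The answer of this oracle depends only on the current trial point.*

*Proof.* Set
$$P=\lceil\Delta/(\delta a_T)\rceil,\qquad K=\lceil L^2/a_T^2\rceil+1,\qquad m=\lfloor n/2\rfloor,\qquad l=n-m.$$
The first condition in (20) gives $L^2/a_T^2\ge\Delta/(\delta a_T)\ge64$. The product of these two ratios is $T$. Consequently,
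$$P\le K,\qquad T<PK\le M\le2T,\qquad\sqrt K\le1.02\,\frac L{a_T},\qquad P\le1.02\,\frac\Delta{\delta a_T}.$$
The second condition gives $m\ge8\cdot10^4\,T\ln T\ge10^4M\ln(20M^3)$, so Lemma 6 applies.

Let $A=\Delta/(2\delta\bar r)\ge8$ and $\beta=20T/n\le1/2$. Then $T+1\le\beta l/5$, so Lemma 7 applies. For $x=(x',x'')\in\mathbb R^m\times\mathbb R^l$, define
$$f(x)=\frac{\delta a_T}{32}\,F_U(x'/\delta)+\delta\bar r\,H_e(x''/\delta),$$
with $U$ and $e$ independent. If $\bar r=0$, omit the second term.

By (16), the first term is $(L/2)$-Lipschitz and $(L/\delta)$-weakly convex, with initial gap at most $\Delta/2$. The second term is convex and $\bar r$-Lipschitz, with initial gap $\Delta/2$. The oracle returns $f(x)$, together with the selected gradient of the first term in the $x'$ coordinates and zero in the $x''$ coordinates. The subdifferential of $f$ is the product of the subdifferentials of the two terms, so the error is at most $\bar r$.

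For a fixed seed and fixed $e$, the method is a deterministic method for $F_U$. For a fixed seed and fixed $U$, it is a deterministic method that uses only values of $H_e$. The conclusions of Lemmas 6 and 7 therefore hold together with probability at least $7/10$.

The set $\partial_\delta f(y_t)$ lies in the product of the Goldstein subdifferentials of the two terms. On the above event we thus have
$$\sigma(y_t)^2\ge\Big(\frac{a_T}{192}\Big)^2+\bar r^2-\Big(\frac{4\beta\bar r}A\Big)^2,\qquad\frac{4\beta\bar r}A=160\,b_T.$$
This gives (21). At each point within distance $\delta$ of $y_t$, the gradient of the second term has norm exactly $\bar r$, which gives (22). By averaging, we can fix $U$ and $e$ so that (21) and (22) hold with probability at least $7/10$ over the seed.

It remains to make the level sets bounded. Choose $\varrho$ so that all $T+1$ points lie in $B_\varrho$ with probability at least $9/10$. Replace $f$ by
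$$\max\{f(x),\ \inf f+L(\|x\|-\varrho-2\delta)\}.$$
This function satisfies Assumptions 1 and 2 and equals $f$ on $B_{\varrho+2\delta}$. Keep the oracle on $B_\varrho$, and return the exact value and the shortest subgradient elsewhere. Then (21) and (22) hold with probability at least $3/5$. ∎

**Corollary 1.** *Under Assumptions 1–3 and (20),*
$$\bar r^2+(a_T/200)^2-(160\,b_T)^2\le R_*(T)^2\le\bar r^2+(300\,a_T)^2-(10^{-8}b_T)^2.$$
*Moreover, fix $L,\rho,\Delta,\delta$ and $\bar r>0$. Let $T_*$ be the least budget with which some method returns a point with $\sigma\le\bar r$, with probability at least $1/2$, on every admissible instance. With $T_0$ as in (4), for all sufficiently large $n$,*
$$T_0/2400<T_*\le\lceil10^8\,T_0\rceil.$$

*Proof.* The first statement combines Theorems 2 and 3. For the second, note that $a_T/b_T=(T_0/T)^{4/3}$. For $T=\lfloor T_0/2400\rfloor$ we have $a_T/200\ge160\,b_T$, so (21) gives $\sigma>\bar r$. For $T=\lceil10^8T_0\rceil$ we have $300\,a_T\le10^{-8}b_T$, so Theorem 2 gives $\sigma\le\bar r$. Both budgets satisfy (20) when $n$ is large. ∎

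**Remark 1.** By (22), no method with a budget satisfying (20) can be guaranteed to come within distance $\delta$ of a point satisfying (1). In this range of budgets, a radius below $\bar r$ can be guaranteed only for convex combinations of subgradients taken at different points.

**Deterministic methods.** A resisting oracle in the manner of [17] shows that the exponent $3/4$ requires randomization.

**Theorem 4.** *Let $\bar r\le L/2$, $\Delta\ge8\delta L$, $\rho\ge L/\delta$ and $n\ge2T+3$. For every deterministic method with budget $T$, there are a convex function and an oracle satisfying Assumptions 1–3 such that $\sigma(y_t)>\bar r$ for all $t\le T+1$.*

*Proof.* Put $N=T+1$ and $\lambda=\min\{L/2,\ \Delta/(2\delta(N+1))\}$. When $y_t$ is produced, choose a unit vector $v_t$ orthogonal to $y_1,\dots,y_t$ and $v_1,\dots,v_{t-1}$. For $t\le T$, answer with the value and a subgradient of $\lambda\max_{k\le t}(\langle v_k,\cdot\rangle-k\delta)$.

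At the end, choose a unit vector $e$ orthogonal to all $y_t$ and $v_t$, and define
$$f(x)=\lambda\max\Big\{\max_{k\le N}\big(\langle v_k,x\rangle-k\delta\big),\ -(N+2)\delta\Big\}+\bar r\max\{\langle e,x\rangle,\ -2\delta\}.$$
This function is convex and $L$-Lipschitz, with initial gap at most $\Delta$. The terms with $k>t$ are inactive at $y_t$. Hence the values given were exact, and the subgradient errors had norm $\bar r$.

Neither constant term is active in $y_t+B_\delta$. Therefore
$$\partial_\delta f(y_t)\subset\lambda\operatorname{conv}\{v_1,\dots,v_N\}+\bar re,$$
and $\sigma(y_t)^2\ge\bar r^2+\lambda^2/N$. The level sets are made bounded as in the proof of Theorem 3. ∎

## 5. Conclusions

We have determined how far the stationarity radius $\bar r$ of [1] can be improved for weakly convex functions with exact values, within the budgets (20). The best squared Goldstein radius is $\bar r^2$, plus a term of order $T^{-2/3}$, minus a term of order $(T/n)^2$. For fixed parameters with $\bar r>0$, the two terms balance at $T\asymp n^{3/4}$. A method with a constant number of stored vectors attains this bound, so larger bundles and variable metrics cannot improve the worst-case order. Randomization does improve it, since deterministic methods need $\Omega(n)$ calls to reach the radius $\bar r$.

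The constants have not been optimized, and we make no claim about the practical performance of Algorithm 1. Its finite-difference step relies on exact function values. Our lower bounds also hold when these values are noisy, but we have not proved a matching upper bound for that case.
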